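# Logarithmic Information and Efficient Estimation for Mendelian Randomization Using Many Correlated Invalid Instruments in One Gene Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization (MR) for a drug target draws its instruments from one gene region. The region may contain thousands of single nucleotide polymorphisms (SNPs), but they are strongly correlated, and each may affect the outcome directly. We ask whether these direct effects can be averaged out, and how fast. We study the summary-statistics model of Wang, Zhang and Lin when the SNPs are generated by the coalescent with recombination. With dense common SNPs, a study of size $n$ has only $\{\rho H+o_P(1)\}\log n$ effective instruments, where $\rho$ is the scaled recombination rate and $H$ is an explicit genealogical quantity close to one. The optimal rate for the causal effect is then $(\log n)^{-1/2}$, whether one SNP or every SNP affects the exposure. Without recombination there is no consistent estimator. We give an asymptotically normal estimator that attains the efficiency bound, including its constant, in one-sample and two-sample designs. In contrast, ridge-regularized working covariance matrices give inconsistent linear estimating equations for every choice of the ridge. If rare variants also affect the exposure, the optimal rate improves to $n^{-1/4}$.

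*Keywords:* Ancestral recombination graph, Causal inference, Horizontal pleiotropy, Infill asymptotics, Linkage disequilibrium.

## 1 Introduction

Mendelian randomization estimates the effect of an exposure on an outcome by using SNPs as instruments. When the exposure is a gene product, the instruments usually come from the region around that gene. Linkage disequilibrium (LD) makes them highly redundant. Patel et al. (2023) report that 14 principal components carry nearly 98% of the variation of 2883 variants around *HMGCR*. Any such variant may also act on the outcome directly, for example through a neighbouring gene.

Genome-wide methods often handle direct effects by averaging. RAPS (Zhao et al., 2020) and dIVW (Ye et al., 2021) treat them as mean-zero random effects of independent SNPs. The debiased estimating equation method (DEEM) of Wang, Zhang and Lin (2024; henceforth WZL) allows a singular LD matrix and tracks how LD spreads each direct effect over the marginal associations. One motivation of WZL is the single region, where clumping may leave one SNP of uncertain validity. Their Condition A1(i), however, requires the average eigenvalue of the sampling covariance matrix to be comparable to the largest. This suits many weakly linked regions but fails within one. Recent theory that allows LD through mixing conditions (Mo and Zhao, 2026) is also genome-wide.

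Several methods are designed for one region. PCA-IVW (Burgess et al., 2017) and the tests of Patel et al. (2023) use leading principal components. The theory of the latter takes the number of factors as fixed and starts from valid instruments. The method of Lin and Pan (2024) needs a plurality of valid instruments. MR-link-2 (van der Graaf et al., 2025) is closest to our setting, since it fits a Gaussian likelihood with a variance component for direct effects. We know of no convergence rate or efficiency bound for a single region in which every SNP may be invalid.

Such a bound depends on the small eigenvalues of the LD matrix, and hence on the genealogy of the region. The expected number of recombinations in the history of a sample grows logarithmically (Hudson and Kaplan, 1985), and each creates at most one new haplotype (Myers and Griffiths, 2003). We use both ideas. They bound the rank of the LD matrix, but they do not show which directions are detectable or whether those directions identify a causal effect. Related fixed-domain questions arise elsewhere. Ané (2008) showed that a lineage effect cannot be consistently estimated on a single tree, which is the analogue of our result without recombination. Datta and Stein (2025) study when a slope between two Gaussian random fields is estimable on a bounded domain.

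In this paper we determine how much information one region holds. First, we find the leading asymptotics of the LD spectrum of common SNPs: about $\rho H\log n$ normalized eigenvalues exceed $1/n$. Second, we show that with $d$ common SNPs the information on the causal effect has order $\min(d,\log n)$ for every exposure architecture, and we find its constant when SNPs are dense and the exposure is polygenic. Third, we construct an efficient estimator that needs no supplemental sample, and we show that the working covariance matrices suggested by WZL do not average out the direct effects in this regime. Fourth, we show that rare causal variants raise the information to order $\sqrt n$.

Section 2 gives the model and the results for common SNPs. Section 3 treats rare variants, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Mendelian Randomization in a Single Region

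### 2.1 Set-up

Let $G$ be a vector of $d$ SNPs, and suppose
$$X=G^{\mathsf T}\alpha+\epsilon_X,\qquad Y=X\beta_X+G^{\mathsf T}\beta_G+\epsilon_Y .$$
The errors include the confounders and are independent of $G$. Write $C=\operatorname{cov}(G)$, let $\Delta$ be its diagonal part, and put $R=\Delta^{-1/2}C\Delta^{-1/2}$ and $P=\Delta^{-1}C$. The marginal coefficients are $\gamma=P\alpha$ and $\Gamma=\beta_X\gamma+P\beta_G$. Following WZL, the summary statistics are
$$\hat\gamma=\gamma+\frac{\sigma_X}{\sqrt n}\Delta^{-1}C^{1/2}\xi,\qquad \hat\Gamma=\Gamma+\frac{\sigma_Y}{\sqrt n}\Delta^{-1}C^{1/2}\zeta. \tag{1}$$
The pairs $(\xi_j,\zeta_j)$ are independent standard bivariate normal with correlation $r\in(-1,1)$. The two-sample design has $r=0$. We take $C$ as known, and $C$, $\beta_G$ and $(\xi,\zeta)$ as independent.

**Assumption 1.** The vector $\alpha$ is deterministic with $\|\alpha\|=h_X>0$. The direct effects $\beta_{G,j}$ are i.i.d. with mean zero, variance $\tau_{\rm p}=h_{\rm p}^2/d>0$, and uniformly bounded kurtosis.

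This scaling keeps the total size of the direct effects fixed as SNPs become denser. The exposure may have one causal SNP or $d$ of them.

We generate $C$ from the ancestral recombination graph (Hudson, 1983; Griffiths and Marjoram, 1997). The region is $[0,1]$. The population consists of $M\ge n$ haplotypes, called *leaves*, with uniform distribution $\nu$. Backward in time, each pair of lineages coalesces at rate $1/N_e(t)$, and each lineage recombines at rate $\rho/2$. A recombining lineage receives an independent uniform breakpoint $s$. It inherits $[0,s]$ from a left parent and $(s,1]$ from a right parent. The process stops when one lineage remains. The relative population size $N_e$ is bounded away from zero and infinity and is continuous at $0$, with $N_e(0)=1$.

At each position $u$ the graph defines a coalescent tree. A *clade* is the set of leaves below a branch. Fix $f\in(0,1/3]$, and call a clade $B$ *common* if $\nu(B)\in[f,1-f]$.

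**Assumption 2.** Given the graph, the SNPs $(u_j,B_j)$, $j\le d$, are i.i.d. with law proportional to $du\times$ branch length on the common clades. The counted allele of each SNP is chosen by an independent fair coin, and $C$ is the covariance matrix of the allele indicators under $\nu$.

This is the neutral infinite-sites model, restricted to minor allele frequency at least $f$, with the number of SNPs held fixed. Diploid genotypes under random mating have covariance $2C$, which only rescales $n$.

We let $n\to\infty$ and $d\to\infty$, and allow $M$ and $\alpha$ to vary with $n$. The quantities $\beta_X,h_X,h_{\rm p},\sigma_X,\sigma_Y,r,\rho,f$ and $N_e$ are fixed. We write $Y_n\asymp_P a_n$ if both $Y_n/a_n$ and $a_n/Y_n$ are $O_P(1)$.

### 2.2 The Effective Number of Instruments

Let $K=C/d$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_i$. For $z>0$, define
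$$S(z)=zK(I+zK)^{-1},\qquad \Pi(z)=\sum_{\lambda_i\ge1/z}v_iv_i^{\mathsf T},\qquad q(z)=\operatorname{tr}S(z),\qquad q_*(z)=\operatorname{tr}\Pi(z).$$
Let $\Sigma_{\rm p}=PP^{\mathsf T}$. Multiplying by $\Delta$ and diagonalizing $C$ gives, for any $\sigma>0$,
$$\gamma^{\mathsf T}\Big(\frac{\sigma^2}{n}\Delta^{-1}C\Delta^{-1}+\tau_{\rm p}\Sigma_{\rm p}\Big)^{+}\gamma=\tau_{\rm p}^{-1}\alpha^{\mathsf T}S(nh_{\rm p}^2/\sigma^2)\,\alpha. \tag{2}$$
The matrix $\Sigma=\operatorname{var}(\hat\Gamma-\beta_X\hat\gamma\mid C)$ has the form in parentheses. Thus (2) gives the precision $\gamma^{\mathsf T}\Sigma^+\gamma$ associated with the optimal estimating equation of WZL. Its average over SNP labels and allele codings is $(h_X^2/h_{\rm p}^2)\,q(nh_{\rm p}^2/\sigma^2)$. We therefore call $q$ the effective number of instruments.

Let $H$ be the probability, given the graph, that two random leaves are separated by a common clade at a uniform random position. For $M>1/f$ we have $1-2f\le H\le1$ (Appendix A2.1). At a 1% frequency threshold, $H\ge0.98$.

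**Theorem 1.** *Let Assumption 2 hold and let $z=n^{1+o(1)}$. If $\rho>0$ and $d/\log n\to\infty$, then*
$$q(z)=\{\rho H+o_P(1)\}\log n,\qquad q_*(z)=\{\rho H+o_P(1)\}\log n .$$
*The upper bounds hold for every $d$. If $\rho=0$, then $\operatorname{rank}C=O_P(1)$.*

Since $f(1-f)I\preceq\Delta\preceq I$, the same count holds for the normalized LD matrix $R/d$. The proof shows that each detectable recombination between locally different haplotypes contributes one eigenvalue, up to a negligible fraction of exceptions.

### 2.3 The Efficiency Bound

Let $\mathcal I_n$ be the value of (2) at $\sigma^2=(1-r^2)\sigma_Y^2$. With normal direct effects, this is the Fisher information for $\beta_X$ when all other parameters are known. Put $d_*=\min(d,\log n)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\rho>0$, then $\mathcal I_n\asymp_P d_*$. If $\rho=0$, then $\mathcal I_n=O_P(1)$.*

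*(ii) If $\rho>0$ and $d/\log n\to\infty$, then $\gamma^{\mathsf T}\Sigma^+\gamma/\mathcal I_n\to1$ in probability. If also $\max_j|\alpha_j|\to0$, then*
$$\mathcal I_n=\frac{h_X^2}{h_{\rm p}^2}\{\rho H+o_P(1)\}\log n .$$

*(iii) Suppose the direct effects are normal. For every estimator $\tilde\beta$ and every interval $\mathcal B$ of length $2t$,*
$$\sup_{\beta_X\in\mathcal B}\mathbb E\{(\tilde\beta-\beta_X)^2\mid C\}\ge(\mathcal I_n+\pi^2/t^2)^{-1}.$$
*This holds even if $\tilde\beta$ uses all other parameters and an independent supplemental exposure sample. If $\rho=0$, no estimator is consistent.*

Part (i) does not follow from the eigenvalue count. For a single causal SNP, the informative directions must load on that particular SNP. The proof finds two recombinations between the same pair of ancestral haplotypes, with breakpoints on either side of the SNP. Their descendants differ only on an interval of length $O_P(1/\log n)$. Comparing them retains the whole effect of the causal SNP and removes all direct effects outside that interval.

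### 2.4 The Working Covariance Matrix and an Efficient Estimator

In their Section 2.4, WZL suggest a working covariance matrix whose population version is proportional to
$$V_c=\Delta^{-1/2}(R+cI)\Delta^{-1/2},$$
and they leave the best choice of $c$ open. Within one region, no choice removes the direct effects, even from error-free summary statistics.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For every deterministic sequence $c=c_n>0$, the solution of $\gamma^{\mathsf T}V_c^{-1}(\Gamma-\beta\gamma)=0$ is inconsistent for $\beta_X$. If $d=o(n)$, so is the solution of $\tilde\gamma^{\mathsf T}V_c^{-1}(\hat\Gamma-\beta\hat\gamma)=0$, where $\tilde\gamma$ is $\hat\gamma$ or a conditionally independent copy of it.*

This does not contradict the theorems of WZL, whose conditions exclude the present regime. The difficulty is that $V_c^{-1}$ leaves a fixed share of the weight on the leading components. Every detectable component carries direct effects of the same variance, so the components should receive equal weight.

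Let $z_n=n/(\log n)^2$ and $q_n=q_*(z_n)$. For $i\le q_n$, put
$$x_i=\frac{v_i^{\mathsf T}\Delta\hat\gamma}{\sqrt d\,\lambda_i},\qquad y_i=\frac{v_i^{\mathsf T}\Delta\hat\Gamma}{\sqrt d\,\lambda_i}, \tag{3}$$
and define
$$\hat\beta=\frac{x^{\mathsf T}y}{\|x\|^2},\qquad \widehat{\rm se}^{\,2}=\frac{\|y-\hat\beta x\|^2}{(q_n-1)\|x\|^2}.$$
This amounts to replacing $V_c^{-1}$ by a truncated inverse of $\Sigma_{\rm p}$. Spectral truncation is familiar from PCA-IVW. Here the components are weighted equally, and the cutoff decreases with $n$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\rho>0$. Then $\hat\beta-\beta_X=O_P(d_*^{-1/2})$. If $d/\log n\to\infty$, then*
$$\mathcal I_n^{1/2}(\hat\beta-\beta_X)\to N(0,1)$$
*in distribution, and $\mathcal I_n\,\widehat{\rm se}^{\,2}\to1$ in probability.*

The asymptotic variance matches the bound in Theorem 2 for every sequence $\alpha$. The usual Wald interval is asymptotically valid without normality of the direct effects. The estimator uses neither $r$ nor a supplemental sample, so it applies unchanged to the one-sample design.

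## 3 Extension to Rare Variants

We now remove the frequency threshold. Mutations fall on the local trees as a Poisson process with rate $\theta/2$ per unit of position and branch length, and all resulting SNPs are kept. Allele codings remain random. In $K$, in $\tau_{\rm p}$ and in (3), replace $d$ by $\theta$. Let every SNP affect the exposure, with $\alpha_j=h_X/\sqrt\theta$.

For the two-sample design, we use all components with $\lambda_i\ge1/n$ and apply the denominator correction of dIVW:
$$\hat\beta_{\rm seq}=\frac{\sum_{i\le q_*(n)}x_iy_i}{\sum_{i\le q_*(n)}\{x_i^2-\sigma_X^2/(n\lambda_i)\}}.$$

**Theorem 4.** *In this model, let $\theta\ge\sqrt n$, $r=0$ and $\rho\ge0$. Then $q_*(n)\asymp_P\sqrt n$, $\mathcal I_n\asymp_P\sqrt n$, and $\hat\beta_{\rm seq}-\beta_X=O_P(n^{-1/4})$. The risk bound in Theorem 2(iii) still holds, so this rate is optimal.*

**Remark 1.** The gain requires the rare variants to affect the exposure. At a given $\tau_{\rm p}$, adding SNPs with $\alpha_j=0$ cannot increase (2). Indeed, (2) equals $\tau_{\rm p}^{-1}\alpha^{\mathsf T}\{I-(I+n\tau_{\rm p}C/\sigma^2)^{-1}\}\alpha$, and a principal block of the inverse of a positive definite matrix dominates the inverse of that block.

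## 4 Discussion

When direct effects are spread over the common SNPs of one region, the precision of MR is governed by the number of historical recombinations that the study can detect. For a polygenic exposure and dense SNPs, halving the asymptotic variance requires squaring the sample size. Further common SNPs do not help once $d\gg\log n$.

These results are asymptotic, and we have not studied their accuracy numerically. Under rapid recent population growth, the logarithmic regime may begin only at very large $n$. We assume neutrality and that effect sizes are assigned independently of the genealogy. The estimators require the true LD matrix, although the lower bounds also apply when it must be estimated. If rare variants have direct effects but do not affect the exposure, Remark 1 shows that the information is still at most logarithmic. We have not determined its exact order in that case.

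# Appendix

## A1 Notation and Preliminary Lemmas

Constants implied by $\lesssim$ depend only on the fixed parameters. Let $T_j$ be the first time at which the graph has $j$ lineages, so that $T_M=0$. *Stage $j$* is the interval $(T_j,T_{j-1}]$. It contains $U_j$ recombinations and $U_j+1$ coalescences. Put
$$U(m)=\sum_{j\le m}U_j,\qquad \varepsilon_j=\Big\{\sum_{l>j}\frac{U_l+1}{l^2}\Big\}^{1/2}+\sum_{l>j}\frac{U_l}{l}.$$

A *pure descendant* of a lineage is reached from it by a path with no recombination. The *clone* of a lineage is the set of leaves that are its pure descendants. The clone of a recombination is that of its offspring. Clones do not depend on breakpoints, and distinct recombinations have disjoint clones. Let $\delta_j$ be the fraction of leaves outside the clones of the lineages at $T_j$.

Let $\mathcal L$ be the process that counts lineages. Given $\mathcal L$, the graph can be built forward in time. Each coalescence duplicates a uniformly chosen lineage, and each recombination replaces a uniformly chosen ordered pair by its offspring. To see this, give the lineages fresh uniform labels between consecutive events. The connections between consecutive periods are then independent and uniform. All breakpoints are independent of these choices.

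We also use an elementary bound. If $U$ uniform points cut $[0,1]$ into gaps, then
$$\mathbb E\,\#\{\text{gaps of length at most }t\}\le U(U+1)t. \tag{A1}$$

**Lemma A1.** *The following hold uniformly in $M$.*

*(i) Given the history up to $T_j$, the mean of $U_j$ is $\lesssim j^{-1}$, and that of $U_j1\{U_j\ge2\}$ is $\lesssim j^{-2}$.*

*(ii) $\mathbb ET_j+\mathbb E\delta_j\lesssim j^{-1}$, $\mathbb E\varepsilon_j\lesssim j^{-1/2}$, and $\sum_j\mathbb E(U_j\varepsilon_j)\lesssim1$.*

*(iii) If $m\to\infty$ with $m\le M$, then $U(m)/\log m\to\rho$ in probability.*

*Proof.* With $i$ lineages, an event at time $t$ is a recombination with probability
$$\frac{\rho N_e(t)}{\rho N_e(t)+i-1}\le\pi_i:=\frac{\bar\rho}{\bar\rho+i-1},\qquad\bar\rho=\rho\sup N_e .$$
Hence $U_j$ is stochastically dominated by the number of upward steps that the chain with upward probabilities $\pi_i$ takes in passing from $j$ to $j-1$. This number has finite mean. When $\pi_j\le1/3$, it is dominated by the corresponding number $U'$ for a walk with constant upward probability $\pi_j$. Since $\mathbb EU'=\pi_j/(1-2\pi_j)$ and $\mathbb P(U'=1)=\pi_j(1-\pi_j)^2$, part (i) follows.

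Stage $l$ has $2U_l+1$ holding times, each with conditional mean $\lesssim l^{-2}$. Summing over $l>j$ bounds $\mathbb ET_j$. The ancestral line of a leaf meets recombinations at rate $\rho/2$, so $\mathbb E\delta_j\le\rho\,\mathbb ET_j/2$. Jensen's inequality and (i) bound $\mathbb E\varepsilon_j$. Since $\varepsilon_j$ is known at $T_j$, we get $\mathbb E(U_j\varepsilon_j)\lesssim j^{-3/2}$.

By (i), $U(m)=\sum_{j\le m}1\{U_j\ge1\}+O_P(1)$. The event $U_j\ge1$ says that the first event of stage $j$ is a recombination. By (ii) and the continuity of $N_e$ at $0$, $j$ times its conditional probability given the history up to $T_j$ tends to $\rho$ in $L^1$, uniformly in $M$. The centered sum is a martingale with variance $O(\log m)$. This proves (iii). ∎

**Lemma A2.** *Given $\mathcal L$ and the part of the graph older than $T_j$, the clone of any specified lineage at $T_j$ has frequency at most $y$ with probability at most $8jy+4\varepsilon_j$. Consequently, all but $O_P(1)$ recombinations in stages $j\le m$ have clones of frequency greater than $1/m$.*

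*Proof.* We may assume $0<y\le1/2$. Let $b=\lfloor1/(2y)\rfloor\ge1/(4y)$. Run the graph forward from $T_j$. When $Z$ of the current $L$ lineages are pure descendants of the specified one, consider
$$\phi(Z,L)=\prod_{i=0}^{b-1}\Big(1-\frac{Z}{L+i}\Big).$$
A duplication preserves its mean, because
$$\frac ZL\,\phi(Z+1,L+1)+\frac{L-Z}{L}\,\phi(Z,L+1)=\phi(Z,L).$$
A recombination removes $D$ pure descendants, where $\mathbb ED=2Z/L$. The function $\phi(\cdot,L)$ is convex on $[0,L]$ and takes values in $[0,1]$. For $Z\ge1$, therefore,
$$\phi(Z-D,L-1)\le\phi(Z-D,L)\le\phi(Z,L)+D/Z .$$
So a recombination in stage $l$ raises the mean by at most $2/l$. The initial value is $\phi(1,j)\le j/b$, and hence the final mean is at most $4jy+2\varepsilon_j$. If the clone has frequency at most $y$, the final value is at least $1-by\ge1/2$. Markov's inequality gives the first claim.

If $U_j=1$, the offspring of the recombination in stage $j$ is a lineage at $T_j$. The expected number of exceptions in the second claim is thus at most
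$$\sum_{j\le m}\mathbb E\big[U_j1\{U_j\ge2\}+U_j(8j/m+4\varepsilon_j)\big]\lesssim1. \qquad∎$$

Now fix $k$. Call the $k$ lineages at $T_k$ *founders*, and let $p_a$ be the frequency of the clone of founder $a$. Write $p(F)=\sum_{a\in F}p_a$. Let $U_{ab}(m)$ count the recombinations in stages $k<j\le m$ whose left and right parents are pure descendants of founders $a$ and $b$. We say that these have *type* $(a,b)$.

**Lemma A3.** *If $m\to\infty$ with $m\le M$, then $U_{ab}(m)=\{\rho p_ap_b+o_P(1)\}\log m$.*

*Proof.* Let $p_a(j)$ be the fraction of lineages at $T_j$ that are pure descendants of $a$. Forward in time, a duplication in stage $l$ changes the current fraction by a centered amount of size at most $1/l$. A recombination changes it by at most $2/l$. Hence
$$\mathbb E\{|p_a(j)-p_a|\mid\mathcal L\}\le2\varepsilon_j .$$
Stages with $U_j\ge2$ contribute $O_P(1)$ recombinations. If $U_j=1$, the forward conditional probability of type $(a,b)$ is within $O(1/j)$ of $p_a(j)p_b(j)$. By Lemma A1, replacing these probabilities by $p_ap_b$ changes their sum by $O_P(1)$. The centered count is a forward martingale with variance $O(\log m)$. Lemma A1(iii) completes the proof. ∎

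The part of the graph older than $T_k$ has $J=U(k)$ breakpoints. They cut $[0,1]$ into $J+1$ *old intervals*, each carrying one tree on the founders. For a set $F$ of founders, let $F(u)$ be the leaves that descend from $F$ at position $u$. Then
$$p(F)\le\nu\{F(u)\}\le p(F)+\delta_k\quad\text{for all }u. \tag{A2}$$
Let $\Omega_k$ be the event that the following three statements hold:

1. $\delta_k\le k^{-1/2}$.
2. $\max_ap_a+\delta_k<f$.
3. For every $u$ and every clade $F$ of the founder tree at $u$, the set $F(u)$ is common exactly when $p(F)\in[f,1-f]$.

**Lemma A4.** *As $k\to\infty$, $\mathbb P(\Omega_k)\to1$ uniformly in $M\ge k$.*

*Proof.* Two independent uniform leaves share an ancestor at position $0$ by time $T_k$ with probability $\lesssim M^{-1}+\mathbb ET_k$. Thus $\mathbb E\sum_ap_a^2\lesssim1/k$. Together with $\mathbb E\delta_k\lesssim1/k$, this handles statements 1 and 2.

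Take a grid of $O(k^{1/4})$ positions with mesh at most $k^{-1/4}$. Since $\mathbb EJ\lesssim\log k$, we have $J\le k^{1/16}$ with probability tending to one. By (A1), every old interval then contains a grid point with probability tending to one.

The tree at a fixed position has the Kingman topology. Its expected number of clades of size $i<M$ is $2M/\{i(i+1)\}$ (Rosenberg, 2006). So the probability that some grid point has a clade with frequency within $k^{-1/2}$ of $f$ or $1-f$ is $\lesssim k^{1/4}k^{-1/2}$.

Outside these events, the interval $[p(F),p(F)+\delta_k]$ contains, by (A2), a point farther than $k^{-1/2}$ from both thresholds. It therefore contains neither threshold, which gives statement 3. ∎

Call $(E,F)$ a *tile* if $E$ is an old interval and $F$ is a clade of its tree with $p(F)\in[f,1-f]$. Each old interval has at most $2k$ tiles. The tiles do not depend on breakpoints younger than $T_k$.

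On $\Omega_k$, every common branch is older than $T_k$. A SNP is then generated by choosing a tile $(E,F_j)$ with probability proportional to $|E|$ times its branch length, and taking $u_j$ uniform in $E$. Every position has a common clade, found by descending from the root into the larger child until the frequency is at most $1-f$.

The branch lengths of the founder trees lie between the shortest holding time after $T_k$ and $T_1$. For fixed $k$ there are $O_P(1)$ such holding times, with hazards $O_P(1)$. Hence, on $\Omega_k$,
$$\text{the SNP density on every tile lies in }[\omega,1/\omega],\quad\text{where }1/\omega=O_P(1). \tag{A3}$$

Allele codings affect neither the eigenvalues of $K$ nor the diagonal of $\Pi(z)$. When studying these, we count derived alleles. A founder $a$ then has haplotype $g_j(a)=1\{a\in F_j\}$. Younger lineages get their haplotypes by copying and splicing, and all leaves of a clone share one haplotype. Below, $k$ is fixed with $k^{-1/2}\le f(1-f)/2$, and we work on $\Omega_k$. We let $n\to\infty$ before $k\to\infty$.

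## A2 Proofs

### A2.1 Proofs of the Results in Section 2.2

**Proof that $H\ge1-2f$.** Fix a position, and group together the leaves that no common clade separates. A group inside a common clade consists of at most two children of the smallest common clade containing it, each with frequency below $f$. For the remaining group, take the smallest clade with frequency above $1-f$. Its larger child is common. The group therefore consists of the complement of that clade and at most one child with frequency below $f$. Every group has frequency below $2f$, so two random leaves share a group with probability below $2f$. ∎

**Proof of Theorem 1.** If $\rho=0$, every leaf has a founder haplotype on $\Omega_k$, so $\operatorname{rank}C\le k$. Lemma A4 gives the last claim. Now let $\rho>0$.

*Step 1: counting recombinations.* Let $D_{ab}$ be the union of the old intervals that have a tile containing exactly one of $a$ and $b$. Leaves in the clones of $a$ and $b$ are separated at $u$ exactly when $u\in D_{ab}$. Hence
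$$H_k:=\sum_{a,b}p_ap_b|D_{ab}|\quad\text{satisfies}\quad H_k\le H\le H_k+2\delta_k .$$
A recombination of type $(a,b)$ is *visible* if its breakpoint lies in $D_{ab}$, and *silent* otherwise. Its breakpoint is uniform and independent of the types, the $p_a$ and the tiles. By Lemmas A1 and A3, stages $k<j\le m$ contain $\{\rho H_k+o_P(1)\}\log m$ visible recombinations. They contain at most $\{2\rho\delta_k+o_P(1)\}\log m$ recombinations that have no type.

*Step 2: upper bound.* Let $m=\min(M,\lceil z\rceil)$, so that $\log m\sim\log n$. Let $W\subset\mathbb R^d$ be the span of the haplotypes at $T_m$, and let $Q$ be the projection onto $W^\perp$.

Forward from the founders, only recombinations create haplotypes, and each creates at most one. Suppose a recombination of type $(a,b)$ is silent. Then $g(a)$ and $g(b)$ agree on the old interval $E$ containing its breakpoint, so the offspring depends only on $(a,b,E)$. Silent recombinations thus create at most $k^2(J+1)=O_P(1)$ haplotypes in total. By Step 1,
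$$\dim W\le\{\rho H+2\rho k^{-1/2}+o_P(1)\}\log n .$$
All but a fraction $\delta_m$ of the leaves have haplotypes in $W$, and $\|g\|^2\le d$. Therefore
$$\operatorname{tr}(QKQ)\le\delta_m . \tag{A4}$$
Moreover $z\delta_m=O_P(1)$, by Lemma A1 and $\delta_M=0$. Both $S(z)$ and $\Pi(z)$ are bounded above by $I$ and by $zK$. Their traces are thus at most $\dim W+z\delta_m$. Letting $k\to\infty$ proves the upper bounds, with no condition on $d$.

*Step 3: lower bound.* Fix $\eta\in(0,1)$, and put $m=\lfloor n^{1-\eta}\rfloor$ and $w=\eta/\log n$. For each visible recombination $i$ in a stage $j\le m$, choose a tile that covers its breakpoint $s_i$ and separates its two founders. Let $L_i^-$ and $L_i^+$ be the sets of SNPs of that tile in $(s_i-w,s_i]$ and $(s_i,s_i+w]$. Call $i$ *good* if:

- (a) its clone $A_i$ has frequency greater than $1/m$;
- (b) $s_i$ is farther than $2w$ from $0$, from $1$, and from every other breakpoint in stages $j\le m$;
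- (c) both $L_i^-$ and $L_i^+$ have at least $\omega wd/2$ elements.

By Lemma A2, (a) fails $O_P(1)$ times. By (A1), Lemma A1(iii) and Markov's inequality, (b) fails at most $\sqrt\eta\log n$ times with probability $1-O(\sqrt\eta)-o(1)$. Given the graph and (b), the counts in (c) are binomial with mean at least $\omega wd$. This tends to infinity in probability, so (c) excludes a further $o_P(\log n)$ recombinations. With probability at least $\mathbb P(\Omega_k)-O(\sqrt\eta)-o(1)$, the number of good recombinations is therefore at least
$$(\rho H-2\rho k^{-1/2}-2\sqrt\eta)\log n. \tag{A5}$$

For good $i$, define
$$\psi_i=\frac{1_{L_i^-}}{|L_i^-|}-\frac{1_{L_i^+}}{|L_i^+|}\in\mathbb R^d .$$
These vectors have disjoint supports, and $\|\psi_i\|^2\le4/(\omega wd)$. If a haplotype copies one founder throughout the window around $s_i$, then $\psi_i^{\mathsf T}g=0$. This applies to all founder clones and, by (b), to $A_{i'}$ for every good $i'\ne i$. On $A_i$ we have $\psi_i^{\mathsf T}g=\pm1$.

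Let $\psi=\sum_ic_i\psi_i$. Write the variance of $\psi^{\mathsf T}g$ as half the mean squared difference between two independent leaves. Keep only the pairs with one leaf in a founder clone and the other in some $A_i$. This gives
$$\psi^{\mathsf T}K\psi\ge\frac{1-\delta_k}{d}\sum_ic_i^2\nu(A_i)\ge\frac{\omega w}{8m}\|\psi\|^2 .$$
By the Courant–Fischer theorem, $K$ has at least as many eigenvalues of size at least $\omega w/(8m)$ as there are good recombinations. Since $z\omega w/m\to\infty$ in probability, each contributes $1-o_P(1)$ to both $q(z)$ and $q_*(z)$, uniformly. Letting $\eta\to0$ and $k\to\infty$ in (A5) completes the proof. ∎

### A2.2 Proofs of the Results in Section 2.3

Let $\mathcal G$ be generated by the graph and the unordered collection of SNPs, without codings. Given $\mathcal G$, the matrix $C$ is a fixed matrix conjugated by a uniform signed permutation. Suppose a symmetric matrix $A=A(C)$ is equivariant under such conjugations, as every spectral function of $C$ is. Averaging over signs and then over labels gives
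$$\mathbb E(\alpha^{\mathsf T}A\alpha\mid\mathcal G)=\frac{h_X^2\operatorname{tr}A}{d},\qquad
\mathbb E\Big\{\Big(\alpha^{\mathsf T}A\alpha-\sum_j\alpha_j^2A_{jj}\Big)^2\Bigm|\mathcal G\Big\}\le\frac{2h_X^4\operatorname{tr}A^2}{d(d-1)}. \tag{A6}$$
Write $\Pi=\Pi(z_n)$ and $\ell_j=d\,\Pi_{jj}/d_*$. The $\ell_j$ are exchangeable.

**Lemma A5.** *Let $\rho>0$.*

*(i) $1/\ell_1=O_P(1)$.*

*(ii) If $d/\log n\to\infty$, then for every $\eta>0$,*
$$\lim_{L\to\infty}\limsup_n\mathbb P\Big(d^{-1}\sum_j\ell_j1\{\ell_j>L\}>\eta\Big)=0 .$$

*Proof.* (i) Let $m=\lfloor\sqrt n\rfloor$. Consider founders $a,b$ with $p_a,p_b\ge f/(2k)$. By Lemmas A2 and A3, with probability tending to one there are at least $c_k\log n$ recombinations of type $(a,b)$ in stages $j\le m$ whose clones have frequency above $1/m$. Here $c_k>0$ is a constant.

The breakpoints of these recombinations are independent and uniform. Consider the positions that lack such a breakpoint within distance $L/\log n$ on one side or the other. Their expected Lebesgue measure is at most $2e^{-c_kL}+2L/\log n$.

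There are at most $k^2$ founder pairs, and $u_1$ has density at most $2k/\omega$ by (A3). Also $p(F_1)\ge f$ and $p(F_1^c)\ge f-\delta_k\ge f/2$. So we can choose $a\in F_1$ and $b\notin F_1$ with $p_a,p_b\ge f/(2k)$. We obtain two recombinations of type $(a,b)$, with clones $A,A'$ of frequency above $1/m$, whose breakpoints satisfy
$$s<u_1<s',\qquad s'-s=O_P(1/\log n).$$

The difference $\psi=g(A')-g(A)$ equals $g(a)-g(b)$ on the SNPs in $(s,s']$ and vanishes elsewhere. Its first coordinate is $1$. By (A3),
$$\|\psi\|^2=O_P(1+d/\log n)=O_P(d/d_*).$$

Let $e_1$ be the first unit vector and put $\chi=(I-\Pi)e_1$. By exchangeability and the upper bound of Theorem 1,
$$\mathbb E(\chi^{\mathsf T}C\chi\mid\mathcal G)=\sum_{\lambda_i<1/z_n}\lambda_i\le\frac{2q(z_n)}{z_n}=O_P\{(\log n)^3/n\}.$$
The function $\chi^{\mathsf T}g$ has variance $\chi^{\mathsf T}C\chi$ under $\nu$, and it is constant on each of $A$ and $A'$. Hence
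$$|\chi^{\mathsf T}\psi|\le2(m\,\chi^{\mathsf T}C\chi)^{1/2}=o_P(1).$$
It follows that $1+o_P(1)=e_1^{\mathsf T}\Pi\psi\le\Pi_{11}^{1/2}\|\psi\|$. With Lemma A4, this proves (i).

(ii) Take $m$, $W$ and $Q$ from Step 2, with $z=z_n$. The breakpoints in stages $j\le m$ cut $[0,1]$ into gaps. A *cell* is the set of SNPs with a given gap and a given tile. Every vector in $W$ is constant on each cell, so $\|(I-Q)e_j\|^2\le1/|\mathrm{cell}(j)|$. Since $\Pi\preceq z_nK$,
$$\Pi_{jj}\le\frac{2}{|\mathrm{cell}(j)|}+2z_n[QKQ]_{jj}.$$
Call a cell *small* if it has fewer than $4d/(L\log n)$ SNPs. If $\ell_j>L$ and the cell of $j$ is not small, the first term is at most $\Pi_{jj}/2$. By (A4),
$$\sum_j\Pi_{jj}1\{\ell_j>L\}\le2\,\#\{\text{small cells}\}+4z_n\delta_m ,$$
and the last term is $O_P(1)$.

Each gap has at most $2k$ cells. On $\{U(m)\le2\rho\log n\}$, (A1) shows that the expected number of gaps shorter than $L^{-1/2}/\log n$ is $\lesssim L^{-1/2}\log n$. On $\{\omega\ge8L^{-1/2}\}$, the size of a cell in any other gap is binomial with mean at least $8d/(L\log n)\to\infty$. Only $o_P(\log n)$ of those cells are small. Divide by $\log n$, and let $n$, $L$ and $k$ tend to infinity in that order. ∎

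**Proof of Theorem 2.** Put $w_j=\alpha_j^2/h_X^2$. Theorem 1 gives $q(z)=O_P(d_*)$ for $z\asymp n$, and $q_n=O_P(d_*)$.

(i) The first identity in (A6) and Markov's inequality give $\mathcal I_n=O_P(d_*)$. When $\rho=0$, they give $\mathcal I_n=O_P(1)$. Let $\rho>0$. The second part of (A6) gives
$$\frac{d\|\Pi\alpha\|^2}{h_X^2d_*}=\sum_jw_j\ell_j+o_P(1). \tag{A7}$$
For any $\eta>0$,
$$\mathbb P\Big(\sum_jw_j\ell_j\le\eta/2\Big)\le\mathbb P\Big(\sum_jw_j1\{\ell_j\le\eta\}\ge1/2\Big)\le2\,\mathbb P(\ell_1\le\eta).$$
By Lemma A5(i) and (A6),
$$d\|\Pi\alpha\|^2\asymp_Pd_* . \tag{A8}$$
For $z\asymp n$ we have $S(z)\succeq\kappa_n\Pi$, where $\kappa_n=z/(z+z_n)\to1$. This proves (i).

(ii) By Theorem 1, the nonnegative definite matrix $S(z)-\kappa_n\Pi$ has trace $o_P(\log n)$. By (A6) and (A8), for every $z\asymp n$,
$$\tau_{\rm p}^{-1}\alpha^{\mathsf T}S(z)\alpha=\{1+o_P(1)\}\,d\|\Pi\alpha\|^2/h_{\rm p}^2. \tag{A9}$$
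Both $\mathcal I_n$ and $\gamma^{\mathsf T}\Sigma^+\gamma$ have this form, so their ratio tends to one.

Now suppose $\max_jw_j\to0$. Given $\mathcal G$, the sum $\sum_jw_j\ell_j1\{\ell_j\le L\}$ has mean $d^{-1}\sum_j\ell_j1\{\ell_j\le L\}$. Its variance is at most $L^2\sum_jw_j^2\to0$, because sampling without replacement gives nonpositive covariances. The remainder has conditional mean $d^{-1}\sum_j\ell_j1\{\ell_j>L\}$. Lemma A5(ii) and Theorem 1 yield
$$\sum_jw_j\ell_j=\frac{q_n}{\log n}+o_P(1)=\rho H+o_P(1).$$
Combine this with (A7) and (A9).

(iii) Condition on $C$ and treat all parameters except $\beta_X$ as known. The laws of $\hat\gamma$ and of a supplemental sample do not involve $\beta_X$. Independently of them,
$$\hat\Gamma-\frac{r\sigma_Y}{\sigma_X}(\hat\gamma-\gamma)\sim N\Big(\beta_X\gamma,\ \frac{(1-r^2)\sigma_Y^2}{n}\Delta^{-1}C\Delta^{-1}+\tau_{\rm p}\Sigma_{\rm p}\Big).$$
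The vector $\gamma$ lies in the range of this covariance matrix. So this is a normal location model with information $\mathcal I_n$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk from below by the reciprocal of the sum of the model information and the prior information. The squared-cosine prior on $\mathcal B$ has information $\pi^2/t^2$, which gives the stated bound.

If $\rho=0$, then $\mathcal I_n=O_P(1)$. The total variation distance between the laws of the data at two fixed values of $\beta_X$ then stays bounded away from one, so no estimator is consistent at both. ∎

### A2.3 Proofs of the Results in Section 2.4

**Proof of Proposition 1.** Put $f_0=f(1-f)$ and $\mu=\|C\|$. Fix $k$ with $\mathbb P(\Omega_k)\ge1/2$, and work on $\Omega_k\in\mathcal G$. The argument for (A4) with $m=k$ gives
$$f_0\le\operatorname{tr}K\le k\lambda_1+\delta_k ,$$
so $\mu\ge df_0/(2k)$.

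Let $A=C(C+c\Delta)^{-1}C$. Since $f_0I\preceq\Delta\preceq I$,
$$\|A\|\ge\frac{\mu^2}{\mu+c},\qquad A\preceq\frac{\mu}{f_0(\mu+c)}\,C .$$
Thus $\bar A=dA/\|A\|$ has norm $d$, and its entries are bounded by $L=2k/f_0^2$. The error of the first estimator is $Z/(\alpha^{\mathsf T}\bar A\alpha)$, where $Z=\alpha^{\mathsf T}\bar A\beta_G$. By (A6),
$$\mathbb E(Z^2\mid\mathcal G)=\tau_{\rm p}h_X^2\operatorname{tr}(\bar A^2)/d\ge h_{\rm p}^2h_X^2 .$$
Bounded kurtosis, the inequality $\bar A^2\preceq d\bar A$, and averaging over signs give
$$\mathbb E(Z^4\mid\mathcal G)\lesssim\mathbb E\{(\alpha^{\mathsf T}\bar A\alpha)^2\mid\mathcal G\}\le3L^2h_X^4 .$$
The forms $\alpha^{\mathsf T}\bar A\alpha$ and $\beta_G^{\mathsf T}\bar A\beta_G$ have conditional means at most $Lh_X^2$ and $Lh_{\rm p}^2$. By the Paley–Zygmund and Markov inequalities, there is $\eta>0$, free of $n$ and $c$, such that with probability at least $\eta$ we have $|Z|\ge\eta$ and both forms are at most $1/\eta$. On this event the error is at least $\eta^2$ in absolute value.

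For the second claim, use the inner product $\langle u,v\rangle=(d/\|A\|)\,u^{\mathsf T}V_c^{-1}v$. On the same event, $\gamma$ and $\Gamma$ have bounded norms. The Cauchy–Schwarz inequality gives $\langle\gamma,\gamma\rangle=\alpha^{\mathsf T}\bar A\alpha\ge\eta^3$. Each sampling error has conditional mean squared norm
$$\lesssim\frac{d}{n\|A\|}\operatorname{tr}\{C(C+cf_0I)^{-1}\}\le\frac{d^2}{nf_0\mu}\le\frac{Ld}{n}\to0 .$$
So on this event the two solutions differ by $o_P(1)$. ∎

**Proof of Theorem 3.** For $i\le q_n$, let $x_i^*=\sqrt d\,v_i^{\mathsf T}\alpha$ and $y_i^*=\sqrt d\,v_i^{\mathsf T}\beta_G$. By (1) and (3),
$$x=x^*+e,\qquad y-\beta_Xx=y^*+e',$$
where the coordinates of $e$ and $e'$ have conditional second moments $\lesssim1/(n\lambda_i)\le(\log n)^{-2}$. Since $q_n=O_P(d_*)$, both $\|e\|$ and $\|e'\|$ are $o_P(1)$.

Given $C$, the vector $y^*$ has mean zero and covariance $h_{\rm p}^2I$. Also $\|x^*\|^2=d\|\Pi\alpha\|^2\asymp_Pd_*$ by (A8). Therefore
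$$\frac{\|x^*\|}{h_{\rm p}}(\hat\beta-\beta_X)=\sum_jc_j\frac{\beta_{G,j}}{\sqrt{\tau_{\rm p}}}+o_P(1),\qquad c=\frac{\Pi\alpha}{\|\Pi\alpha\|}. \tag{A10}$$
The sum has conditional variance one, which proves the rate.

Now let $d/\log n\to\infty$. Fix $\eta>0$, and let $D$ be the diagonal matrix indicating $\{j:\Pi_{jj}>\eta\}$. For every $L$, this set lies in $\{j:\ell_j>L\}$ when $n$ is large. So Lemma A5(ii) gives $\operatorname{tr}(\Pi D\Pi)=o_P(\log n)$. The matrix $\Pi D\Pi$ is equivariant, so (A6) and (A8) give $c^{\mathsf T}Dc=o_P(1)$. Since $c_j^2\le\Pi_{jj}$,
$$\max_jc_j^2\le\eta+o_P(1).$$
Thus $\max_j|c_j|\to0$ in probability. Lyapunov's theorem, applied conditionally on $C$, shows that (A10) is asymptotically standard normal. By (A9), $\|x^*\|^2/h_{\rm p}^2=\{1+o_P(1)\}\mathcal I_n$.

Finally, $\|y^*\|^2=d\,\beta_G^{\mathsf T}\Pi\beta_G$ has conditional mean $h_{\rm p}^2q_n$ and conditional variance $\lesssim q_n$. By (A10), $\|y-\hat\beta x\|=\|y^*\|+O_P(1)$. Since $q_n\to\infty$ in probability, $\|y-\hat\beta x\|^2/(q_n-1)\to h_{\rm p}^2$. Hence $\mathcal I_n\,\widehat{\rm se}^{\,2}\to1$. ∎

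### A2.4 Proof of the Result in Section 3

**Proof of Theorem 4.** To bound the spectrum, place mutations on every edge of the graph at rate $\theta/2$, with uniform positions. Those that are monomorphic among the leaves only add zero rows and columns to $C$.

*Upper bound.* Let $k=\lceil\sqrt n\rceil$, and let $Q$ project onto the orthogonal complement of the founder haplotypes. Given the graph, a leaf in a founder clone differs from its founder at $\theta T_k/2$ sites on average. Any leaf carries $\theta T_1/2$ mutations on average. By Lemma A1, $\operatorname{tr}(QKQ)$ has conditional mean at most
$$(T_k+\delta_kT_1)/2=O_P(1/k).$$
As in Step 2 above, for $z\asymp n$ both $q(z)$ and $q_*(z)$ are at most $k+O_P(z/k)=O_P(\sqrt n)$.

*Lower bound.* Fix $\eta\in(0,1/2]$ and take $k=\lfloor\eta^2\sqrt n\rfloor$. Let $\mathcal M_a$ be the set of mutations on founder $a$ between $T_k$ and the next older event involving that lineage. Call $a$ *good* if $p_a>\eta/k$ and $|\mathcal M_a|\ge\eta\theta/(4k)$. Three bounds control the chance that $a$ is not good.

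- By Lemma A2, $\mathbb P(p_a\le\eta/k)\le8\eta+o(1)$.
- With probability $1-o(1)$ we have $U(k)\le k$, so at most $2k$ lineages are present after $T_k$. While this bound holds, the hazard of an event involving $a$ is $\lesssim k$. Its edge is therefore shorter than $\eta/k$ with probability $O(\eta)+o(1)$.
- On a longer edge, $|\mathcal M_a|$ is Poisson with mean at least $\eta\theta/(2k)\ge1/(2\eta)$. It falls below half its mean with probability at most $8\eta$.

By Markov's inequality, at least $k/2$ founders are good with probability $1-O(\eta)-o(1)$.

Leaves in the clone of $a$ carry every mutation in $\mathcal M_a$ and none in $\mathcal M_b$ for $b\ne a$. For $\psi=\sum_{a\text{ good}}c_a1_{\mathcal M_a}/|\mathcal M_a|^{1/2}$, it follows that
$$\frac1\theta\int(\psi^{\mathsf T}g)^2\,d\nu\ge\frac{\eta^2}{4k^2}\|\psi\|^2\ge\frac{\|\psi\|^2}{n}.$$
Requiring $\psi^{\mathsf T}g$ to have mean zero removes at most one dimension. Hence $q_*(n)\ge k/2-1$. Since $\eta$ is arbitrary, $q_*(n)\asymp_P\sqrt n$, and $q(z)\asymp_P\sqrt n$ for $z\asymp n$.

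*Information and estimation.* For $A=S(z)$ or $A=\Pi(n)$, averaging over the allele codings gives
$$\theta\,\alpha^{\mathsf T}A\alpha=h_X^2\operatorname{tr}A+O_P\{(\operatorname{tr}A)^{1/2}\}.$$
Thus $\mathcal I_n\asymp_P\sqrt n$, and $\|x^*\|^2:=\theta\|\Pi(n)\alpha\|^2\asymp_P\sqrt n$.

Given $C$, the sampling errors of the $x_i$ and $y_i$ are independent normal variables with bounded variances. The direct effects enter the $y_i$ as uncorrelated terms of variance $h_{\rm p}^2$, independently of those errors. The denominator of $\hat\beta_{\rm seq}$ has conditional mean $\|x^*\|^2$. The numerator minus $\beta_X$ times the denominator has conditional mean zero. Both have conditional variance $\lesssim\|x^*\|^2+q_*(n)=O_P(\sqrt n)$. Chebyshev's inequality gives $\hat\beta_{\rm seq}-\beta_X=O_P(n^{-1/4})$.

The proof of the risk bound in Theorem 2(iii) is conditional on $C$ and applies unchanged. ∎

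## References

Ané, C. (2008). Analysis of comparative data with hierarchical autocorrelation. *Annals of Applied Statistics* 2, 1078–1102.

Burgess, S., Zuber, V., Valdes-Marquez, E., Sun, B. B. and Hopewell, J. C. (2017). Mendelian randomization with fine-mapped genetic data: choosing from large numbers of correlated instrumental variables. *Genetic Epidemiology* 41, 714–725.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Griffiths, R. C. and Marjoram, P. (1997). An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*, 257–270. Springer.

Hudson, R. R. (1983). Properties of a neutral allele model with intragenic recombination. *Theoretical Population Biology* 23, 183–201.

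Hudson, R. R. and Kaplan, N. L. (1985). Statistical properties of the number of recombination events in the history of a sample of DNA sequences. *Genetics* 111, 147–164.

Lin, Z. and Pan, W. (2024). A robust cis-Mendelian randomization method with application to drug target discovery. *Nature Communications* 15.

Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.

Myers, S. R. and Griffiths, R. C. (2003). Bounds on the minimum number of recombination events in a sample history. *Genetics* 163, 375–394.

Patel, A., Gill, D., Newcombe, P. and Burgess, S. (2023). Conditional inference in cis-Mendelian randomization using weak genetic factors. *Biometrics* 79. arXiv:2005.01765.

Rosenberg, N. A. (2006). The mean and variance of the numbers of r-pronged nodes and r-caterpillars in Yule-generated genealogical trees. *Annals of Combinatorics* 10, 129–146.

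van der Graaf, A., et al. (2025). MR-link-2: pleiotropy robust cis Mendelian randomization validated in three independent reference datasets of causality. *Nature Communications* 16.

Wang, R., Zhang, H. and Lin, X. (2024). Debiased estimating equation method for robust and efficient Mendelian randomization using a large number of correlated weak and invalid instruments. arXiv:2408.05386.

Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Annals of Statistics* 49, 2079–2100.

Zhao, Q., Wang, J., Hemani, G., Bowden, J. and Small, D. S. (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *Annals of Statistics* 48, 1742–1769.
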